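# CAN A STEERING DIRECTION BE CERTIFIED WITHOUT KNOWING WHICH EXAMPLES ARE INDEPENDENT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Confidence sets for steering vectors depend on which construction examples are independent, and this is often unrecorded. How much is lost without that information? We assume a common mean, a declared bound $\sigma^2$ on each example's variance in every direction, and that each example depends on at most a declared fraction $1/T<1/2$ of the file.

When the dependence comes from a fixed number of hidden, possibly crossed, clusterings, a semidefinite program gives a confidence ball with finite-sample coverage. It needs no labels and no higher moments. For additive random effects with nonnegative loadings and boundedly many effects per example, its radius is within $O(\sigma)$ of the *realized* error of the sample mean at fixed confidence. This holds in every dimension $d$ and at every sample size. For an arbitrary unknown dependency graph, a linear program gives coverage, with accuracy $O(\sigma(d/T)^{1/4})$ for additive effects with nonnegative loadings.

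For $d\ge T\ge3$, both orders are unavoidable: they limit certified precision on some independent samples, however large. Dimension-free accuracy also fails if one cluster holds more than half the file.

## 1 INTRODUCTION

Steering vectors are commonly averages of activation differences (Rimsky et al., 2024). Anonymous (2027) introduce SteerCert, which turns a confidence set for the population contrast into a verdict about its direction. They show that precision is limited by the number of independent templates, however many examples each template supplies. Their method therefore requires declared sampling units, and their analysis of public files treats the rows as independent.

That assumption is hard to defend for generated data. Rows can share a template, a topic or a generation batch, and several such groupings can cross. A row-level confidence ball may then be far too small. A ball sized for the worst possible grouping may be far too large. Can the activations themselves determine the right radius?

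We show that in high dimension they can. Independent errors are nearly orthogonal, so pairing each row with rows independent of it reveals the error of the sample mean. The correct pairing is unknown, and we maximize over a convex family of pairings. The maximum is large enough whenever the family contains a correct pairing. For additive effects, dependent rows have nonnegative inner products apart from noise, so incorrect pairings add little. Grothendieck's inequality controls that noise without a dimension factor.

**Contributions.** All results concern the covariance-bounded classes of Sec. 2.1.

- **Coverage does not require sampling units.** Two convex programs give finite-sample confidence balls, one for hidden clusterings and one for arbitrary dependency graphs (Thm. 1).
- **The realized error is estimable.** For additive effects with nonnegative loadings, the accuracy is $O(\sigma)$ when the numbers of clusterings and of effects per row are bounded. It is $O(\sigma(d/T)^{1/4})$ otherwise (Thm. 2).
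- **These orders are necessary.** They match lower bounds on certified precision for $d\ge T\ge3$ and $n\gtrsim T\log T$ rows (Thm. 4). The fraction $1/2$ cannot be raised (Prop. 5).
- **Hidden imbalance can be corrected.** In the bounded additive model, data-driven weights compete with the best bounded weights chosen in hindsight, up to a stated remainder (Thm. 6).

## 2 SETUP AND MOTIVATION

### 2.1 Preliminaries and Setup

**Statistical setup.** We observe contrasts $W_1,\dots,W_n\in\mathbb R^d$ with
$$\mathbb EW_i=\Delta,\qquad \operatorname{Cov}(W_i)\preceq\sigma^2I_d,\qquad \sigma>0 .$$
The rows need not have the same distribution. Write
$$\widehat\Delta=\frac1n\sum_iW_i,\qquad \mathcal E=\|\widehat\Delta-\Delta\| .$$
The realized error $\mathcal E$ is the smallest radius at which a ball about $\widehat\Delta$ contains $\Delta$.

**Hidden dependence.** Fix a real number $T$ with $2<T\le n$, and put $b=T/(T-2)$. The class $\mathcal H_\infty$ contains the laws above that admit a symmetric, reflexive relation $\sim$ on the rows with two properties:

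1. Each row is related to at most $n/T$ rows.
2. Two sets of rows are independent if no row of one is related to a row of the other.

For an integer $k\ge1$, the subclass $\mathcal H_k$ also requires labelings $t_1,\dots,t_k$ such that $i\sim j$ exactly when $t_\ell(i)=t_\ell(j)$ for some $\ell$. Thus $\mathcal H_1$ describes ordinary clusters, and $\mathcal H_2$ allows templates crossed with topics. Related rows may depend on each other arbitrarily. The procedure receives $k,T,\sigma$, but neither the relation nor the labels. Independent rows belong to every class.

**Random-effects laws.** A law in $\mathcal H_k$, for $k\le\infty$, is a *random-effects law* if
$$W_i=\Delta+\sum_f\lambda_{if}\xi_f,\qquad \lambda_{if}\ge0,\qquad \sum_f\lambda_{if}^2\le\sigma^2. \tag{1}$$
Here the finitely many $\xi_f$ are independent and centered, with $\operatorname{Cov}(\xi_f)\preceq I_d$, and rows that share an effect are related. The law has *depth* $s$ if each row has at most $s$ nonzero loadings.

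Effects may be nested, crossed, unbalanced and differently distributed. Independent rows have depth one. The template model of Anonymous (2027) has depth two. It belongs to $\mathcal H_1$ when it has at least $T$ equal templates and $\|\Sigma_b\|+\|\Gamma\|\le\sigma^2$, where $\Sigma_b$ and $\Gamma$ are its between- and within-template covariances.

### 2.2 Motivating Examples

**Weak dependence with a large effect.** Take $T$ equal Gaussian templates with $\Sigma_b=\rho\sigma^2I_d$ and $\Gamma=(1-\rho)\sigma^2I_d$. Then
$$\mathbb E\mathcal E^2=\sigma^2d\Big(\frac\rho T+\frac{1-\rho}n\Big).$$
Fix $T$, and let $n\asymp d^{0.9}$ and $\rho=d^{-3/4}$. The squared error has order $\sigma^2d^{1/4}$. A row-level variance estimate gives order $\sigma^2d^{0.1}$, while the worst-case bound has order $\sigma^2d$.

A single pair of rows says almost nothing about its labels. Sharing a template shifts the inner product of their errors by $\sigma^2d^{1/4}$, against noise of order $\sigma^2d^{1/2}$. Nevertheless, Thm. 2 estimates $\mathcal E$ with vanishing relative error.

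**The halves that disagree most.** Split the file into equal halves with means $\widehat\Delta_1$ and $\widehat\Delta_2$. Then
$$\mathcal E^2=\tfrac14\|\widehat\Delta_1-\widehat\Delta_2\|^2+\langle\widehat\Delta_1-\Delta,\widehat\Delta_2-\Delta\rangle .$$
If the halves are independent, the last term is centered, and it is comparatively small in high dimension. A random split usually cuts through templates and destroys this independence. This suggests maximizing the disagreement over splits. Unequal or crossed templates may admit no independent halves, so we use more general pairings.

## 3 STATISTICAL SUPPORT WITHOUT SAMPLING UNITS

A *coupling* is a nonnegative $n\times n$ matrix whose rows and columns all have average one. The factorization norm $\gamma_2(M)$ is the minimum of $\max_{i,j}\|x_i\|\|y_j\|$ over vectors satisfying $M_{ij}=\langle x_i,y_j\rangle$. Define
$$\mathcal K_k=\{\text{couplings }\Pi:\gamma_2(\Pi)\le2^kb\}\quad(k<\infty),\qquad 
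\mathcal K_\infty=\{\text{couplings }\Pi:\max_{i,j}\Pi_{ij}\le b\}.$$

**The certificate.** Fix $0<\delta<1$ and an angular resolution $0<\varepsilon<\pi/2$.

1. **Pair.** With $Y_i=W_i-\widehat\Delta$, compute
$$\widehat R_k^2=\max_{\Pi\in\mathcal K_k}D(\Pi),\qquad D(\Pi)=-\frac1{n^2}\sum_{i,j}\Pi_{ij}\langle Y_i,Y_j\rangle. \tag{2}$$
2. **Calibrate.** Set
$$R_k=\widehat R_k+b\sigma\sqrt{\frac{8^k}{T\delta}}\quad(k<\infty),\qquad 
R_\infty^2=\widehat R_\infty^2+\frac{2\sigma^2}T\sqrt{\frac{bd}\delta}. \tag{3}$$
3. **Decide.** Apply SteerCert's ball rule. Abstain if $R_k\ge\|\widehat\Delta\|$. Otherwise report ORIENTED DIRECTION if $R_k\le\|\widehat\Delta\|\sin\varepsilon$, and SIGNAL ONLY if not.

The all-ones matrix $J$ is feasible and $D(J)=0$, so the maximum is nonnegative. The estimate $\widehat R_k$ does not use $\sigma$.

For $k=\infty$, problem (2) is a linear program. For finite $k$ it is a semidefinite program, because $\gamma_2(\Pi)\le K$ exactly when $\Pi$ is the off-diagonal block of a positive semidefinite matrix with diagonal at most $K$.

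**Theorem 1 (Coverage without labels).** *For every $k\in\{1,2,\dots,\infty\}$ and every law in $\mathcal H_k$,*
$$\mathbb P\{\mathcal E>R_k\}\le\delta .$$

A false verdict requires the ball to miss $\Delta$, so its probability is at most $\delta$. This guarantee does not use the additive model (1). Appendix B gives the proof.

## 4 THEORETICAL LIMITS ON CERTIFIED PRECISION

### 4.1 Accuracy of the Radius

Coverage alone could be obtained with a very large ball. Under additive effects, our radius instead follows the error that actually occurred.

**Theorem 2 (Estimating the realized error).** *Consider a random-effects law in $\mathcal H_k$, and let $0<\delta<1$.*

*(i) If $k<\infty$ and the law has depth $s$, then with probability at least $1-\delta$,*
$$|\widehat R_k-\mathcal E|\le C\sigma ,$$
*where $C$ depends only on $k,s,b,\delta$.*

*(ii) If $k=\infty$, then for any depth, with probability at least $1-\delta$,*
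$$|\widehat R_\infty^2-\mathcal E^2|\le4\sigma^2\sqrt{\frac{bd}{T\delta}} .$$

For $T\ge3$ we have $b\le3$, so the constant in (i) is uniform in $T$, $n$ and $d$. The error $\mathcal E$ can have order $\sigma\sqrt{d/T}$, yet it is estimated to within a constant multiple of $\sigma$. Whenever $\mathcal E/\sigma\to\infty$ in probability, $R_k/\mathcal E\to1$ in probability. Knowing the labels then cannot improve a ball about $\widehat\Delta$ to first order.

For the directional version, define
$$\omega=\sigma\quad(k<\infty),\qquad \omega=\sigma(d/T)^{1/4}\quad(k=\infty).$$

**Corollary 3 (Certified and actual angles).** *Assume the conditions of Thm. 2, with $d\ge T$ if $k=\infty$. For $0<\beta<1$ there is a constant $C$, depending only on $b,\delta,\beta$ and, for finite $k$, on $k,s$, such that the following holds. If $\|\Delta\|\ge C\omega$, then with probability at least $1-\beta$,*
$$\frac{R_k}{\|\widehat\Delta\|}\le\sin\angle(\widehat\Delta,\Delta)+\frac{C\omega}{\|\Delta\|}.$$
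*For iid rows, ORIENTED DIRECTION is reported with probability at least $1-\beta$ whenever*
$$\|\Delta\|\sin\varepsilon\ge C\big(\sigma\sqrt{d/n}+\omega\big).$$

Appendix C proves both results.

### 4.2 The Price of Unknown Units

The term $\omega$ does not decrease with $n$. No procedure can remove it, even when the rows happen to be independent.

**Theorem 4 (A floor on certified resolution).** *There are universal constants $c,C_0>0$ with the following property. Let $T\ge3$, $d\ge2$, $n\ge C_0T\log T$, $k\le\infty$, $a>0$ and $0<\varepsilon<\pi/4$. Consider a possibly randomized procedure that abstains or reports a unit vector $\widehat u$. Suppose that:*

- *under every random-effects law in $\mathcal H_k$ with $\Delta\ne0$, it makes a report with $\angle(\widehat u,\Delta)>\varepsilon$ with probability at most $0.1$;*
- *under every iid law with covariance at most $\sigma^2I_d$ and $\|\Delta\|\ge a$, it reports with probability at least $0.9$.*

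*Then*
$$a^2\tan^2(2\varepsilon)\ge c\,\sigma^2\min\Big\{k,\ \sqrt{d/T},\ d/T\Big\}. \tag{4}$$

The proof gives one dataset two admissible descriptions. Conditional on the labels, it has hidden templates. Conditional on the effects, it is iid with a different mean. The covariance bound excludes the second description only when the shared effects are large enough.

Table 1 summarizes the result. Its first entry is attained by the radius $\sigma\sqrt{d/(T\delta)}$, since $\mathbb E\mathcal E^2\le\sigma^2d/T$ throughout $\mathcal H_\infty$.

| Declared structure | Regime | Order of the floor on $a\varepsilon$ |
|---|---|---|
| Any of the classes | $d\le T$ | $\sigma\sqrt{d/T}$ |
| A fixed number of hidden clusterings | $d\ge T$ | $\sigma$ |
| An arbitrary dependency graph | $d\ge T$ | $\sigma(d/T)^{1/4}$ |

*Table 1: Floors under the conditions of Thm. 4, for small $\varepsilon$. Each is attained up to constants as $n\to\infty$.*

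Anonymous (2027, Thm. 1) prove that iid direction estimation requires $n\ge c\sigma^2(d-1)/(a^2\sin^2\varepsilon)$ for sufficiently small resolution and error probability. Combine this with Cor. 3 and Thm. 4. In that range, for $d\ge T\ge3$ and $n\ge C_0T\log T$, the finest resolution certifiable uniformly over iid laws has order
$$\frac{\sigma\sqrt{d/n}+\omega}{a}.$$
Hidden clusterings therefore cost only a constant factor up to $n\asymp d$. For arbitrary dependency graphs, the corresponding scale is $n\asymp\sqrt{dT}$.

The assumption $T>2$ also marks a real boundary.

**Proposition 5 (One cluster cannot hold a majority).** *Split the rows into two known, independent blocks of sizes $pn$ and $(1-p)n$, where $1/2<p<1$. For every estimator $\widetilde R$, there is a Gaussian law of the form (1), of depth one and with these blocks, under which*
$$\mathbb P\Big\{|\widetilde R-\mathcal E|\ge\tfrac1{40}(2p-1)\sigma\sqrt d\Big\}\ge\tfrac13 .$$

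Appendix D proves both lower bounds.

### 4.3 Reweighting Hidden Templates

Large templates can dominate the sample mean. Known labels would let us downweight them, and a program related to (2) does this without labels. Put
$$\|F\|_*=n^{-2}\max\Big\{\sum_{i,j}M_{ij}F_{ij}:\gamma_2(M)\le1\Big\}.$$
For finite $k$, let $(\widehat\phi,\widehat F)$ minimize
$$\frac2n\sum_i\phi_i+2^{k+1}b\,\|F\|_*\quad\text{subject to}\quad\langle Y_i,Y_j\rangle+\phi_i+\phi_j\ge F_{ij}\ \text{ for all }i,j. \tag{5}$$
For $B\ge1$, let $\mathcal W_B$ contain the vectors in $[0,B]^n$ with average one, and write $\widehat\Delta_w=n^{-1}\sum_iw_iW_i$. Choose $\widehat w\in\mathcal W_B$ to minimize
$$\|\widehat\Delta_w-\widehat\Delta\|^2+\frac2n\sum_iw_i\widehat\phi_i. \tag{6}$$
Both programs are convex.

**Theorem 6 (Competing with the best weights).** *Under the conditions of Thm. 2(i), with probability at least $1-\delta$, for every $B\ge1$,*
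$$\|\widehat\Delta_{\widehat w}-\Delta\|^2\le\min_{w\in\mathcal W_B}\|\widehat\Delta_w-\Delta\|^2+CB\sigma(\sigma+\mathcal E),$$
*where $C$ depends only on $k,s,b,\delta$.*

The minimizing weights on the right may depend on the labels, the data and $\Delta$ itself. The remainder is negligible when $B$ is fixed and the minimum is large compared with $\sigma(\sigma+\mathcal E)$. Appendix E gives the proof.

## 5 RELATED WORK

**Steering uncertainty.** Anonymous (2027) supply the verdicts, the covariance class and the template model that we extend. Their guarantees assume declared sampling units.

**Known and unknown clusters.** Cluster-robust variance estimators use observed labels (Liang & Zeger, 1986; Cameron et al., 2011). Kojevnikov & Song (2023) prove impossibility results for scalar inference with large clusters. Leung (2022) avoids specifying weak dependence, at a cost in convergence rate.

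The closest methods use many measurements per unit to find correlated pairs. Cai (2021) and Bai et al. (2024) use long panels, and DellaVigna et al. (2025) use auxiliary outcomes. These methods threshold pairwise correlation estimates and have asymptotic guarantees. Efron (2009) uses many features to test whether samples are independent. Our results concern the norm of a vector error. They are finite-sample, need no separation between dependent and independent pairs, and restrict dependence across coordinates only through the covariance bound.

**Limits of adaptation.** The two descriptions in Thm. 4 reflect the distinction between fixed and sampled effects (Clark, 1973; Abadie et al., 2023). We quantify how far that ambiguity extends under a covariance bound. Robins & van der Vaart (2006) study other limits on honest adaptive confidence balls.

**Proof techniques.** Inner products of independent observations underlie high-dimensional mean tests (Chen & Qin, 2010). Guédon & Vershynin (2016) use Grothendieck's inequality to control noise in statistical semidefinite programs. Symmetrization and contraction under second moments are familiar from mean estimation (Lugosi & Mendelson, 2019). We combine these ideas with a maximization over couplings and a self-normalized bound on the Gram matrix.

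## 6 CONCLUSION

Under a covariance bound and limited overlap, a steering direction can be certified without sampling labels. For a bounded number of additive effects and hidden clusterings, the radius follows the realized error to within $O(\sigma)$. Allowing an arbitrary dependency graph raises the unavoidable floor by a factor $(d/T)^{1/4}$ when $d\ge T$.

**Limitations, scope, and future work.** Coverage requires a correct declaration of $\sigma,T,k$. An effect shared by the whole file is outside the model. The accuracy and reweighting results require (1), and Thm. 1 applies only to the unweighted center. We have not determined the optimal dependence on $k$: our upper bounds are exponential, while the lower bound grows as $\sqrt k$. The constants and confidence dependence are not optimized, and we report no experiments. The floor in Thm. 4 is uniform over the covariance class, so particular distributions may allow smaller balls.

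## A AUXILIARY RESULTS

### A.1 Notation and cited facts

Write $X_i=W_i-\Delta$ and $\bar X=\widehat\Delta-\Delta$, so that $X_i=Y_i+\bar X$ and $\sum_iY_i=0$. Expanding the inner products shows that every coupling satisfies
$$D(\Pi)=\mathcal E^2-U(\Pi),\qquad U(\Pi):=\frac1{n^2}\sum_{i,j}\Pi_{ij}\langle X_i,X_j\rangle. \tag{7}$$

We use the following standard facts.

**(F1)** The norm $\gamma_2$ is submultiplicative under entrywise products, as is seen by tensoring factorizations. Also $\gamma_2(xy^\top)\le\|x\|_\infty\|y\|_\infty$, and the indicator matrix of equal labels has norm at most one.

**(F2)** Grothendieck's inequality, with Krivine's (1979) constant below two, gives
$$\|F\|_*\le2n^{-2}\max_{x,y\in[-1,1]^n}x^\top Fy .$$

**(F3)** Suppose a nonnegative $n\times n$ matrix has no $p\times p'$ zero submatrix with $p+p'\ge n$. Then positive diagonal matrices on its left and right scale it to be doubly stochastic. They are unique up to reciprocal scalar factors (Sinkhorn & Knopp, 1967).

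**(F4)** For independent integrable vectors $\zeta_f$, independent uniform signs $\epsilon_f$ and a compact set $\mathcal V$, symmetrization and contraction give (Ledoux & Talagrand, 1991)
$$\mathbb E\sup_{v\in\mathcal V}\sum_f\big(|\langle\zeta_f,v\rangle|-\mathbb E|\langle\zeta_f,v\rangle|\big)\le2\,\mathbb E\sup_{v\in\mathcal V}\Big\langle\sum_f\epsilon_f\zeta_f,v\Big\rangle .$$

**(F5)** An $m\times m'$ standard Gaussian matrix has operator norm at most $\sqrt m+\sqrt{m'}+t$ with probability at least $1-\exp(-t^2/2)$ (Davidson & Szarek, 2001). Chernoff's bound gives $\mathbb P\{\chi_m^2\le0.003m\}<0.1$ for all $m\ge1$.

### A.2 A coupling of independent rows

**Lemma 7.** *For every law in $\mathcal H_k$, there are numbers $r_i\in[b^{-1/2},b^{1/2}]$ such that*
$$\Pi^\star_{ij}=r_ir_j\mathbf 1\{i\not\sim j\}$$
*defines a member of $\mathcal K_k$.*

*Proof.* The matrix $(\mathbf 1\{i\not\sim j\})$ has fewer than $n/2$ zeros in each row and column, so (F3) applies. By symmetry and uniqueness, the two scalings can be taken equal. We obtain positive $r_i$ with
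$$r_i\cdot\frac1n\sum_{j\not\sim i}r_j=1\qquad\text{for every }i. \tag{8}$$

Let $m$ be the average of the $r_i$. Equation (8) gives $r_i\ge1/m$. The normalized sum in (8) is therefore at least $(1-1/T)/m$, which gives
$$r_i\le\frac{mT}{T-1}.$$
The same normalized sum is then at least $m-m/(T-1)$, so
$$r_i\le\frac{T-1}{m(T-2)}.$$
Multiplying the two upper bounds gives $r_i^2\le b$. In particular $m\le\sqrt b$, and hence $r_i\ge b^{-1/2}$.

Thus $\Pi^\star\in\mathcal K_\infty$. For finite $k$,
$$\Pi^\star_{ij}=r_ir_j\prod_{\ell=1}^k\big(1-\mathbf 1\{t_\ell(i)=t_\ell(j)\}\big),$$
and (F1) gives $\gamma_2(\Pi^\star)\le2^kb$. □

### A.3 Gram noise under second moments

**Lemma 8.** *Let $\zeta_f$ be finitely many independent vectors with $\mathbb E\zeta_f\zeta_f^\top\preceq\tau_f^2I$, where $\tau_f\ge0$, $\sum_f\tau_f\le\tau$ and $\tau>0$. Put*
$$Q=\sum_f\|\zeta_f\|^2,\qquad H=\max_{|x_f|,|y_f|\le1}\sum_{f\ne g}x_fy_g\langle\zeta_f,\zeta_g\rangle .$$
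*Then $\mathbb EH\le4\tau(\tau+4\sqrt{\mathbb EQ})$. Moreover, with $A=288/\delta^2$,*
$$\mathbb P\{H\le A\tau(\tau+\sqrt Q)\}\ge1-\delta .$$

*Proof.* **Expectation.** Let $\varrho=\sqrt{\mathbb EQ}$. For an index set $I$, write $\eta_I=\sum_{f\in I}\epsilon_f\zeta_f$, so that $\mathbb E\|\eta_I\|\le\varrho$. By (F4),
$$\mathbb E\sup_{v\in\mathcal V}\sum_{f\in I}|\langle\zeta_f,v\rangle|\le\tau\sup_{v\in\mathcal V}\|v\|+2\,\mathbb E\sup_{v\in\mathcal V}\langle\eta_I,v\rangle. \tag{9}$$

Let $Z_I=\{\sum_{f\in I}x_f\zeta_f:|x_f|\le1\}$. Taking $\mathcal V$ to be the unit ball in (9) gives $\mathbb E\sup_{v\in Z_I}\|v\|\le\tau+2\varrho$.

Now condition on $(\zeta_f)_{f\in I}$ and apply (9) to $I^c$, with $\mathcal V=Z_I$. Independence gives
$$\mathbb E\sup_{v\in Z_I}\langle\eta_{I^c},v\rangle=\sum_{f\in I}\mathbb E|\langle\eta_{I^c},\zeta_f\rangle|\le\tau\varrho .$$
Consequently,
$$\mathbb E\sup_{v\in Z_I,\ v'\in Z_{I^c}}\langle v,v'\rangle\le\tau(\tau+4\varrho).$$
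For a uniformly random subset $I$, each ordered pair $f\ne g$ lies in $I\times I^c$ with probability $1/4$. Thus $H$ is at most four times the average over $I$ of this supremum, which proves the first claim.

**Self-normalization.** Set $\Lambda=12/\delta$. The function
$$\Psi(M)=\sum_f\mathbb E\min\{\|\zeta_f\|^2/M^2,1\}$$
is continuous for $M>0$ and tends to zero at infinity. Choose the least $M\ge\tau$ with $\Psi(M)\le\Lambda$. Either $M=\tau$ or $\Psi(M)=\Lambda$.

In the latter case, the sum of the minima has mean $\Lambda$ and variance at most $\Lambda$. Chebyshev's inequality then gives $Q\ge\Lambda M^2/2$, except with probability $4/\Lambda=\delta/3$. In either case, with probability at least $1-\delta/3$,
$$\sqrt\Lambda M\le\sqrt\Lambda\,\tau+\sqrt{2Q}. \tag{11}$$

Let $H'$ be the analogue of $H$ for the vectors $\zeta_f\mathbf 1\{\|\zeta_f\|\le M\}$. These satisfy the same hypotheses, and their expected squared norms sum to at most $\Lambda M^2$. The first claim and Markov's inequality give
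$$H'\le\Lambda\tau(\tau+4\sqrt\Lambda M)$$
except with probability $\delta/3$.

For the remaining pairs, put
$$L=\sum_f\mathbf 1\{\|\zeta_f\|>M\}\sum_{g\ne f}\big|\big\langle\zeta_f/\|\zeta_f\|,\zeta_g\big\rangle\big| .$$
Independence gives $\mathbb EL\le\tau\Psi(M)\le\tau\Lambda$. Hence $L\le\Lambda^2\tau/4$, except with probability $\delta/3$. Since $\|\zeta_f\|\le\sqrt Q$, we have $H\le H'+2L\sqrt Q$. Substituting (11) and using $\Lambda\ge12$ yields
$$H\le2\Lambda^2\tau(\tau+\sqrt Q). \qquad\square$$

**Lemma 9.** *Under (1), write $\langle X_i,X_j\rangle=G^+_{ij}+N_{ij}$, where*
$$G^+_{ij}=\sum_f\lambda_{if}\lambda_{jf}\|\xi_f\|^2,\qquad N_{ij}=\sum_{f\ne g}\lambda_{if}\lambda_{jg}\langle\xi_f,\xi_g\rangle .$$
*The matrix $G^+$ is entrywise nonnegative and vanishes on unrelated pairs. At depth $s$, with probability at least $1-\delta$,*
$$\|N\|_*\le C_{s,\delta}\,\sigma(\sigma+\mathcal E).$$

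*Proof.* The assertions about $G^+$ follow from (1). Put $\bar\lambda_f=n^{-1}\sum_i\lambda_{if}$ and $\zeta_f=\bar\lambda_f\xi_f$. Then $\bar X=\sum_f\zeta_f$, and Cauchy–Schwarz gives $\sum_f\bar\lambda_f\le\sqrt s\,\sigma=:\tau$.

For $x\in[-1,1]^n$, nonnegativity of the loadings gives $|n^{-1}\sum_ix_i\lambda_{if}|\le\bar\lambda_f$. Therefore (F2) implies $\|N\|_*\le2H$. Also $Q\le\mathcal E^2+H$.

On the event in Lemma 8,
$$Q\le\mathcal E^2+A\tau^2+A\tau\sqrt Q,$$
so $\sqrt Q\le\mathcal E+2A\tau$. It follows that $\|N\|_*\le2A\tau(\mathcal E+3A\tau)$. □

## B COVERAGE: THEOREM 1

By Lemma 7 and (7),
$$\mathcal E^2-\widehat R_k^2\le U(\Pi^\star). \tag{12}$$

### B.1 Finitely many clusterings

We first bound every partial sum of the errors. For $y\in[0,1]^n$ with average $\bar y$, put $x=y-\bar y\mathbf 1\in[-1,1]^n$. The matrix $J-xx^\top$ is a coupling with $\gamma_2$ norm at most two, so it belongs to $\mathcal K_k$. Moreover,
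$$D(J-xx^\top)=\Big\|\frac1n\sum_ix_iY_i\Big\|^2 .$$
Hence, for every realization,
$$\Big\|\frac1n\sum_iy_iX_i\Big\|=\Big\|\bar y\bar X+\frac1n\sum_ix_iY_i\Big\|\le\mathcal E+\widehat R_k. \tag{13}$$

Assign an independent uniform sign to each label of each labeling. Row $i$ receives a vector $z(i)\in\{\pm1\}^k$, and
$$\mathbb P\{z(i)=-z(j)\}=2^{-k}\mathbf 1\{i\not\sim j\}.$$
For $z\in\{\pm1\}^k$, let $p_z$ be the fraction of rows with $z(i)=z$, and put
$$S_z=\frac1n\sum_{i:z(i)=z}r_iX_i .$$
Then
$$U(\Pi^\star)=2^k\,\mathbb E_{\rm signs}\sum_z\langle S_z,S_{-z}\rangle .$$

Given the signs, $S_z$ and $S_{-z}$ involve unrelated rows and are independent. Counting related pairs gives, for every unit vector $v$,
$$\operatorname{Var}\langle v,S_{-z}\rangle\le b\sigma^2p_{-z}/T .$$
Define $\Theta_z=|\langle S_z/\|S_z\|,S_{-z}\rangle|$, with value zero if $S_z=0$. Its conditional second moment obeys the same bound.

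Let $\Theta=\mathbb E_{\rm signs}\sum_z\Theta_z$. Since $\sum_z\sqrt{p_z}\le2^{k/2}$, the inequalities of Minkowski and Jensen give
$$\mathbb E\Theta^2\le2^kb\sigma^2/T .$$
Equation (13) gives $\|S_z\|\le\sqrt b\,(\mathcal E+\widehat R_k)$. Substituting in (12),
$$\mathcal E^2-\widehat R_k^2\le2^k\sqrt b\,(\mathcal E+\widehat R_k)\,\Theta .$$
Thus $(\mathcal E-\widehat R_k)_+\le2^k\sqrt b\,\Theta$, and
$$\mathbb E(\mathcal E-\widehat R_k)_+^2\le8^kb^2\sigma^2/T .$$
Markov's inequality proves the claim for finite $k$.

### B.2 Arbitrary dependency graphs

For unrelated $i,j$,
$$\mathbb E\langle X_i,X_j\rangle^2=\operatorname{tr}\big(\operatorname{Cov}(W_i)\operatorname{Cov}(W_j)\big)\le\sigma^4d .$$
Expand $\mathbb EU(\Pi^\star)^2$ over two unrelated pairs $(i,j)$ and $(i',j')$. A term vanishes unless each of $i',j'$ is related to $i$ or $j$. Otherwise one centered vector is independent of the other three.

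For each $(i,j)$, at most $(2n/T)^2$ terms remain. Each expectation is at most $\sigma^4d$ in absolute value, by Cauchy–Schwarz. Since $\Pi^\star_{i'j'}\le b$ and $\sum_{i,j}\Pi^\star_{ij}=n^2$, equation (12) gives
$$\mathbb E(\mathcal E^2-\widehat R_\infty^2)_+^2\le4b\sigma^4d/T^2. \tag{14}$$
Markov's inequality completes the proof. □

## C ACCURACY: THEOREM 2

### C.1 Proof of Theorem 2

Couplings and $G^+$ are entrywise nonnegative. Therefore (7) and Lemma 9 give
$$\widehat R_k^2-\mathcal E^2\le\max_{\Pi\in\mathcal K_k}\Big(-\frac1{n^2}\sum_{i,j}\Pi_{ij}N_{ij}\Big). \tag{15}$$

**Part (i).** The right side of (15) is at most $2^kb\|N\|_*$. By Lemma 9, with probability at least $1-\delta/2$,
$$\widehat R_k^2\le\mathcal E^2+C\sigma(\sigma+\mathcal E)\le(\mathcal E+C\sigma)^2,$$
where we may take $C\ge1$. Theorem 1 at level $\delta/2$ supplies the bound in the other direction.

**Part (ii).** The variables $\langle\xi_f,\xi_g\rangle$, for $f<g$, are centered and uncorrelated, with variance at most $d$. Hence $\mathbb EN_{ij}^2\le2\sigma^4d$.

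Rows sharing an effect are related, so
$$\sum_f\bar\lambda_f^2=\frac1{n^2}\sum_{i,j}\sum_f\lambda_{if}\lambda_{jf}\le\frac{\sigma^2}T .$$
The average entry $\bar N=\sum_{f\ne g}\bar\lambda_f\bar\lambda_g\langle\xi_f,\xi_g\rangle$ therefore satisfies $\mathbb E\bar N^2\le2\sigma^4d/T^2$.

Every $\Pi\in\mathcal K_\infty$ satisfies
$$n^{-2}\|\Pi-J\|_{\rm F}^2=n^{-2}\sum_{i,j}\Pi_{ij}^2-1\le b-1=2b/T .$$
The right side of (15) is thus at most $|\bar N|+\sqrt{2b/T}\,\|N\|_{\rm F}/n$. The $L^2$ norm of this bound is at most
$$\sigma^2\sqrt{2d}\,\big(1/T+\sqrt{2b/T}\big)\le3\sigma^2\sqrt{bd/T}.$$
Together with (14), this gives $\mathbb E(\widehat R_\infty^2-\mathcal E^2)^2\le11b\sigma^4d/T$. Apply Markov's inequality. □

### C.2 Proof of Corollary 3

Let $u=\Delta/\|\Delta\|$ and $h=\langle u,\bar X\rangle$, so that $\mathbb Eh^2\le\sigma^2/T$. By Thm. 2, (3) and Chebyshev's inequality, there is a constant $C_1$ such that, with probability at least $1-\beta/2$,
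$$R_k\le\mathcal E+C_1\omega,\qquad|h|\le C_1\omega .$$
If $\|\Delta\|\ge2C_1\omega$, then $\|\widehat\Delta\|\ge\|\Delta\|/2$ on this event. Also,
$$\|\widehat\Delta\|\sin\angle(\widehat\Delta,\Delta)=\|\bar X-hu\|\ge\mathcal E-|h| .$$
These inequalities prove the first claim with constant $4C_1$.

For iid rows, $\mathcal E\le\sigma\sqrt{2d/(n\beta)}$ except with probability $\beta/2$. The second claim follows from $\sin\angle(\widehat\Delta,\Delta)\le\mathcal E/\|\Delta\|$. □

## D LOWER BOUNDS

### D.1 Proof of Theorem 4

**Construction.** Set
$$j=\min\{k,\lceil\sqrt{d/T}\,\rceil\},\qquad L=\lceil2jT\rceil,\qquad d'=\min\{d-1,jL\}.$$
Fix $\Delta$ of norm $a$ and a $d'$-dimensional subspace orthogonal to it. In that subspace, draw independent standard Gaussian vectors $\xi_{\ell t}$ for $\ell\le j$ and $t\le L$. Independently, draw all labels $t_\ell(i)$ iid uniformly from $\{1,\dots,L\}$. Let
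$$W_i=\Delta+\frac\sigma{3\sqrt j}\sum_{\ell=1}^j\xi_{\ell,t_\ell(i)} .$$

**Conditioning on the labels.** The data then have the form (1), with mean $\Delta$. Each row shares a label with $1+\operatorname{Bin}(n-1,p)$ rows, where $p\le j/L\le1/(2T)$. For $n\ge4T$, Chernoff's bound shows that some row exceeds $n/T$ with probability at most $n\exp(-n/(20T))$. This is at most $0.1$ when $C_0$ is large enough.

Outside this event, the conditional law is a random-effects law in $\mathcal H_k$. Thus
$$\mathbb P\{\text{report and }\angle(\widehat u,\Delta)>\varepsilon\}\le0.2. \tag{16}$$

**Conditioning on the effects.** The rows are now iid with mean $\Delta+\zeta$, where
$$\zeta=\frac\sigma{3L\sqrt j}\sum_{\ell,t}\xi_{\ell t}.$$
Their conditional covariance is at most
$$\frac{\sigma^2}{9jL}\sum_{\ell,t}\xi_{\ell t}\xi_{\ell t}^\top .$$
We have $d'\le jL$ and $jL\ge6$. Applying (F5) with deviation $\sqrt{jL}$ shows that this matrix is at most $\sigma^2I_d$ with probability at least $0.95$.

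On that event, both hypotheses on the procedure apply. Indeed, an iid law is a random-effects law in $\mathcal H_k$, and $\|\Delta+\zeta\|\ge a$. Therefore
$$\mathbb P\{\text{report and }\angle(\widehat u,\Delta+\zeta)\le\varepsilon\}\ge0.95\cdot0.8=0.76. \tag{17}$$

**Comparing the two means.** The vector $\zeta$ is Gaussian, with variance $\sigma^2/(9L)$ in each of its $d'$ coordinates. By (F5),
$$\|\zeta\|^2\ge0.003\,\frac{\sigma^2d'}{9L}$$
with probability at least $0.9$. By (16) and (17), there is positive probability that this holds and that one reported vector is within angle $\varepsilon$ of both $\Delta$ and $\Delta+\zeta$.

Since $\zeta\perp\Delta$, this forces $\|\zeta\|\le a\tan(2\varepsilon)$. Using $L\le3jT$, we obtain
$$a^2\tan^2(2\varepsilon)\ge c'\sigma^2\min\Big\{j,\frac d{jT}\Big\}$$
for a universal $c'>0$. If $d\le T$, then $j=1$. Otherwise $\min\{k,\sqrt{d/T}\}\le j\le2\sqrt{d/T}$. Both cases give (4). □

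### D.2 Proof of Proposition 5

Draw $\Delta\sim N(0,M^2I_d)$ and $\xi\sim N(0,\sigma^2I_d)$ independently. In the first model, every row of the larger block equals $\Delta+\xi$, and every other row equals $\Delta$. In the second model, interchange the roles of the blocks.

Let $\eta$ be the larger block's value minus the smaller block's value. In both models $\eta\sim N(0,\sigma^2I_d)$. Given $\eta$, the smaller block's value is $N(0,M^2I_d)$ in the first model and $N(-\eta,M^2I_d)$ in the second. The total variation distance between the two data laws therefore tends to zero as $M\to\infty$.

The realized errors in the two models are $p\|\eta\|$ and $(1-p)\|\eta\|$. No number is at distance less than $(p-\tfrac12)\|\eta\|$ from both. In one model, $\widetilde R$ thus errs by at least this amount with probability at least $1/2-o(1)$.

By (F5), $\|\eta\|\ge\sigma\sqrt{0.003d}$ with probability at least $0.9$. For large $M$, the event in the proposition consequently has probability above $1/3$ in that model. Some fixed value of $\Delta$ satisfies the same bound. □

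## E REWEIGHTING: THEOREM 6

Put $K=2^kb$. Bars denote coordinate averages, and $|x|_1=n^{-1}\sum_i|x_i|$.

**Existence.** Averaging the constraints in (5) gives $2\bar\phi\ge-\|F\|_*$. On a sublevel set of the objective, $F$ and $\bar\phi$ are therefore bounded. The diagonal constraints bound each $\phi_i$ below. Thus the sublevel sets are compact, and a minimizer exists.

**Comparison with the true Gram matrix.** Define $\phi_i^\circ=\langle Y_i,\bar X\rangle+\mathcal E^2/2$. Then
$$\langle Y_i,Y_j\rangle+\phi_i^\circ+\phi_j^\circ=\langle X_i,X_j\rangle=G^+_{ij}+N_{ij}, \tag{18}$$
so $(\phi^\circ,N)$ is feasible in (5). Write $\psi=\widehat\phi-\phi^\circ$, $\nu=\|N\|_*$ and $\widehat\nu=\|\widehat F\|_*$. Optimality gives
$$\bar\psi\le K(\nu-\widehat\nu).$$
On unrelated pairs $G^+_{ij}=0$, so feasibility gives
$$\psi_i+\psi_j\ge\widehat F_{ij}-N_{ij}.$$

Let $V=\Pi^\star/n$, $h=\psi+V\psi$ and $y_i=\mathbf 1\{h_i<0\}$. The matrix $(y_i\Pi^\star_{ij})$ is nonnegative, is supported on unrelated pairs, and has $\gamma_2$ norm at most $K$. Hence
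$$\frac1n\sum_iy_ih_i=\frac1{n^2}\sum_{i,j}y_i\Pi^\star_{ij}(\psi_i+\psi_j)\ge-K(\nu+\widehat\nu).$$
Since $\bar h=2\bar\psi$,
$$|h|_1=\bar h-\frac2n\sum_iy_ih_i\le2K(\nu-\widehat\nu)+2K(\nu+\widehat\nu)=4K\nu .$$

**Inverting $I+V$.** Any two columns of the doubly stochastic matrix $V$ share at least $n(1-2/T)=n/b$ positive entries. By Lemma 7, each positive entry is at least $1/(bn)$. The columns are therefore within total variation distance $1-b^{-2}$ of each other. It follows that $|Vx|_1\le(1-b^{-2})|x|_1$ whenever $\bar x=0$.

Taking $x=\psi-\bar\psi\mathbf 1$ gives
$$b^{-2}|x|_1\le|x+Vx|_1=|h-\bar h\mathbf 1|_1\le8K\nu. \tag{19}$$

**Comparing weights.** By (18), every $w\in\mathcal W_B$ satisfies
$$\|\widehat\Delta_w-\Delta\|^2=\|\widehat\Delta_w-\widehat\Delta\|^2+\frac2n\sum_iw_i\phi_i^\circ .$$
The criterion (6) differs from this by $2\bar\psi+2n^{-1}\sum_iw_ix_i$. Optimality of $\widehat w$ and (19) now give
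$$\|\widehat\Delta_{\widehat w}-\Delta\|^2-\|\widehat\Delta_w-\Delta\|^2\le2B|x|_1\le16Bb^2K\nu .$$
Lemma 9 bounds $\nu$ by $C\sigma(\sigma+\mathcal E)$ with probability at least $1-\delta$, on an event that does not depend on $B$. □
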